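\documentclass[a4paper,12pt,headings=small,abstract]{scrartcl}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{\Large How Closely Can Local Learning in Biological Neural Networks Follow the Gradient Flow?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{The optimal exponent for smooth losses is 3/4}

\begin{document}
\maketitle

\begin{abstract}
Christensen and Kallsen showed that a reward-modulated plasticity rule with $d$ connections and $n$ spikes per training sample follows the gradient flow of the loss with a uniform error of order $(d/n)^{1/2}$. We determine how much better any rule can do in their model. Call a rule local if each connection sees only its own spike times and the broadcast losses. For $n\ge d\ge24$, every local rule has an error of order at least $(d/n)^{3/4}$ for some linear loss. If the gradient is bounded and both gradient and Hessian are Lipschitz, this order is attained up to a logarithmic factor by a local rule in which the connections replay their own noise, whereas non-local rules attain $d/n$. Without the condition on the Hessian, no rule improves on the exponent $1/2$ as long as $d\le n\le e^d$.
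\end{abstract}

\section{Introduction}

A synapse in a biological neural network (BNN) knows little about the network around it. It registers the spikes that pass through it, and it receives a reward signal that is shared with all other synapses. This locality is the classical objection to gradient descent as a model of learning in the brain \cite{lillicrap}. It is therefore of interest how much accuracy locality actually costs.

Schmidt-Hieber \cite{sh} derived a zero-order optimization method from spike-timing-dependent plasticity (STDP). In his model the random spike times act as a perturbation of the weights. Christensen and Kallsen \cite{ck} let this rule process each training sample $n$ times. They show that the $d$ weights then stay within a distance of order $(d/n)^{1/2}$ of the gradient flow. We recall their setup in Section~\ref{sec:model}. It has two features that are unusual in optimization. The perturbation is imposed on the learner, and each connection observes only its own coordinate of it. Moreover, the error is measured along the whole path, so that every exploratory move of the weights counts as error.

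Lower bounds for zero-order methods are known for stochastic objectives \cite{duchi}, for linear regression from queries \cite{shk}, and recently also for exact function values \cite{kerger,zhang}. They concern a central learner who chooses and knows the query points, and so they do not distinguish local from non-local rules. The studies \cite{werfel,baldi,dsh,oripov} quantify the efficiency of particular perturbation methods, with repeated use of each sample in the case of \cite{dsh}. We are not aware of a local rule that improves the rate of \cite{ck}, or of a lower bound in this model that covers all local rules.

In this paper we provide both. Section~\ref{sec:lower} shows that for $n\ge d\ge 24$ no local rule has an error of smaller order than $(d/n)^{3/4}$, even for linear losses and with unlimited memory and computation at each connection, see Theorem~\ref{thm:lower}. In Section~\ref{sec:upper} we construct a local rule that attains this order for sufficiently smooth losses, up to a factor $\log^{3/2}(n/d)$, see Theorem~\ref{thm:upper}. Section~\ref{sec:nonlocal} gives the optimal rate when locality is dropped. Together, the results say the following. Let $d\ge24$ and $2d\le n\le e^d$, and consider losses with a bounded Lipschitz gradient and smoothness $2+\beta$, where $\beta\in[0,1]$ and $\beta=0$ is the class of \cite{ck}. Then the best worst-case error is of order
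\[
(d/n)^{(1+\beta)/2}\ \text{ for arbitrary rules},\qquad
(d/n)^{\min\{(1+\beta)/2,\;3/4\}}\ \text{ for local rules},
\]
the latter up to the logarithmic factor. Thus the rate of \cite{ck} is optimal under the assumption made there, it can be improved under any additional H\"older smoothness, and locality lowers the exponent precisely when the smoothness exceeds $5/2$.

\section{The Christensen--Kallsen model revisited}\label{sec:model}

We fix a training sample with loss function $L:\R^d\to\R$, label the edges of the network by $\nu=1,\dots,d$, and take the initial parameter vector as the origin, $\theta^{(0)}=0$. We write $|\cdot|$ for the Euclidean norm and $\|X\|_p=(\E|X|^p)^{1/p}$. For a constant $A>0$ put
\[
a:=A/\sqrt n,\qquad \rho:=d/n .
\]
The spike times $U^{(1)},U^{(2)},\dots$ are independent and uniformly distributed on $[-a,a]^d$, so that $|U^{(\ell)}|\le A\sqrt\rho$.\footnote{Equation (3.3) in \cite{ck} displays $n^{-1/3}A$. The proof given there uses $n^{-1/2}A$, which is the scaling that leads to the limit \eqref{eq:flow}.} In round $\ell$ the loss
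\[
R^{(\ell)}:=L\bigl(\theta^{(\ell-1)}+U^{(\ell)}\bigr)
\]
is broadcast to all edges. The STDP rule of \cite{ck} with learning rate $\alpha>0$ reads
\begin{equation}\label{eq:stdp}
\theta^{(\ell)}_\nu=\theta^{(\ell-1)}_\nu+\alpha\bigl(R^{(\ell)}-R^{(\ell-1)}\bigr)\bigl(e^{-U^{(\ell)}_\nu}-e^{U^{(\ell)}_\nu}\bigr).
\end{equation}
We let the first round supply the initial baseline, i.e.\ $R^{(0)}:=R^{(1)}$. The target is the gradient flow
\begin{equation}\label{eq:flow}
\frac{dZ_t}{dt}=-\kappa\nabla L(Z_t),\qquad Z_0=0,\qquad \kappa:=\tfrac23A^2\alpha,
\end{equation}
and the error is
\[
\err(\theta,L):=\Bigl\|\sup_{t\in[0,1]}\bigl|\theta^{(\lfloor tn\rfloor)}-Z_t\bigr|\Bigr\|_2 .
\]

Fix $\lambda>0$. For $\beta\in[0,1]$ let $\cL_\beta$ be the class of losses whose gradient is bounded by $\lambda$, is $\lambda$-Lipschitz, and satisfies
\begin{equation}\label{eq:smooth}
|\nabla L(x+u)+\nabla L(x-u)-2\nabla L(x)|\le2\lambda|u|^{1+\beta},\qquad x,u\in\R^d.
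\end{equation}
For $\beta=0$ this condition is automatic. For $\beta>0$ it holds if the Hessian is $\beta$-H\"older with constant $\lambda$ in operator norm. The letters $c,C$ denote positive constants that depend only on $\alpha,A,\lambda$ and may change from line to line. In this notation, \cite[Theorem 1]{ck} states that \eqref{eq:stdp} has error at most $C\rho^{1/2}$ on $\cL_0$.

Smoothness does not help this particular rule. Indeed, let $d,n\ge2$ and $L(x)=\lambda x_1$. The losses then depend only on the spike times of the first edge. For $\nu\ge2$ we have $Z_{t,\nu}=0$, while $\theta_\nu$ is a martingale with
\[
\E\bigl(\theta^{(n)}_\nu\bigr)^2\ge(n-1)\,\alpha^2\,\frac{\lambda^2a^2}{3}\,\frac{4a^2}{3}\ge\frac cn .
\]
Hence the error is at least $c\rho^{1/2}$, and any improvement requires a different rule.

By a \emph{rule} we mean a choice of $\theta^{(\ell)}$, $\ell\ge1$, as a measurable function of $R^{(1)},\dots,R^{(\ell)}$, of $U^{(1)},\dots,U^{(\ell)}$, and of a random seed $\omega$ that is independent of the spike times. The functions may depend on $d,n,\alpha,A,\lambda$ but not on $L$. The rule is \emph{local} if
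\begin{equation}\label{eq:local}
\theta^{(\ell)}_\nu=F_{\ell,\nu}\bigl(\omega;\,R^{(1)},\dots,R^{(\ell)};\,U^{(1)}_\nu,\dots,U^{(\ell)}_\nu\bigr).
\end{equation}
This includes \eqref{eq:stdp} and its variants with other plasticity windows, baselines, learning rates or eligibility traces. A local rule is \emph{homogeneous} if all edges use the same functions $F_\ell$, with i.i.d.\ private seeds $\omega_\nu$ in place of $\omega$. Since a rule can multiply the broadcast losses by $\kappa$, we may replace $L,\lambda$ by $\kappa L,\kappa\lambda$. We therefore take $\kappa=1$ from now on.

\section{The limits of local updates}\label{sec:lower}

A lower bound for all rules of the form \eqref{eq:local} has to cope with two difficulties. The losses are exact real numbers, and all the noise in them is known to some edge. Moreover, the edges can talk to each other, because a change of one weight shows up in the next broadcast loss. The spike times of the other edges therefore cannot be treated as external noise. In fact, Section~\ref{sec:upper} shows that their effect can be cancelled almost completely. The following result limits what can be gained in this way.

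\begin{theorem}\label{thm:lower}
Let $n\ge d\ge24$. For every local rule there is a linear loss $L(x)=\langle g,x\rangle$ with $|g|\le\lambda$ such that
\[
\err(\theta,L)\ge c\,(d/n)^{3/4}.
\]
\end{theorem}

These losses belong to every class $\cL_\beta$, so no smoothness assumption removes the obstruction. The reason behind the theorem is that edges which stay close to the flow can send only weak signals. Weak signals could still add up to a strong one if the edges acted in concert. But a concerted signal can be predicted from a random half of the edges, and so it tells nothing new to an observer who already knows that half. Revealing a random set of variables in order to control correlations is reminiscent of the pinning argument in \cite{montanari}.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $D:=\lfloor d/4\rfloor\ge6$. Choose disjoint sets $\cN$ and $\cT$ of $2D$ edges each, and split each of them into $D$ pairs. For a constant $c_0\in(0,1]$ to be fixed below, set
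\[
m:=\lceil\sqrt{nD}\,\rceil\le n,\qquad q:=c_0\sqrt{D/m}\le c_0,\qquad \gamma:=\frac{\lambda}{2\sqrt D}.
\]
Let $g^0$ be equal to $\gamma$ on $\cN$ and zero elsewhere. Let $\xi$ consist of independent uniform signs on $\cT$ and vanish elsewhere. We run the rule on the linear loss with random gradient $g:=g^0+q\gamma\xi$. Then $|g|\le\lambda$, $Z_t=-tg$, and
\[
r:=\frac mn\,|g-g^0|=\frac{c_0\lambda\sqrt{Dm}}{\sqrt2\,n}\ge\frac{c_0\lambda}{\sqrt2}\Bigl(\frac Dn\Bigr)^{3/4}.
\]
It suffices to show that the event
\[
\mathcal E:=\bigl\{|\theta^{(\ell)}-Z_{\ell/n}|\le r/4\text{ for all }\ell\le m\bigr\}
\]
has probability at most $3/4$, since the error is then at least $r/8$ for some value of $\xi$.

\emph{An observer.} From each of the $2D$ pairs select one edge by an independent fair coin, and call the set of selected edges $\cO$. These coins play no role in the dynamics. Let $O$ consist of $\omega$, the set $\cO$, all spike times of the edges in $\cT\cup\cO$, and the signs $\xi_\nu$ for $\nu\in\cT\cap\cO$. The remaining signs, indexed by their pairs, form a vector $\xi'$ that is uniform on $\{-1,1\}^D$ and independent of $O$.

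With $\varphi^{(\ell)}:=\theta^{(\ell)}+g^0\ell/n$ we have $R^{(\ell)}=P_\ell+S'_\ell+S''_\ell+N_\ell$, where
\begin{align*}
P_\ell&:=-\frac{\ell-1}{n}|g^0|^2+2\sum_{\nu\in\cO}g_\nu\varphi^{(\ell-1)}_\nu+\gamma\sum_{\nu\in\cN\cap\cO}U^{(\ell)}_\nu,\\
S'_\ell&:=\sum_{\nu\notin\cO}g_\nu\varphi^{(\ell-1)}_\nu-\sum_{\nu\in\cO}g_\nu\varphi^{(\ell-1)}_\nu,\\
S''_\ell&:=q\gamma\langle\xi,U^{(\ell)}\rangle,\qquad\qquad
N_\ell:=\gamma\sum_{\nu\in\cN\setminus\cO}U^{(\ell)}_\nu.
\end{align*}
By locality, $P_\ell$ is a function of $O$ and $R^{(1)},\dots,R^{(\ell-1)}$. Put
\[
S_\ell:=S'_\ell\,1_{\{|\varphi^{(\ell-1)}|\le2r\}}+S''_\ell,\qquad Y_\ell:=S_\ell+N_\ell,\qquad Y:=(Y_1,\dots,Y_m).
\]
The observer is given $O$ and $Y$.

\emph{The observer learns little about $\xi'$.} Conditionally on $\xi$, $\omega$ and all spike times, $S'_\ell$ is a sum over the pairs $\{\nu,\nu'\}$ of the numbers $g_\nu\varphi^{(\ell-1)}_\nu-g_{\nu'}\varphi^{(\ell-1)}_{\nu'}$ with independent uniform signs. The squares of these numbers add up to at most $2\gamma^2|\varphi^{(\ell-1)}|^2$. We apply Khintchine's inequality to this sum and to $S''_\ell$. As $m\le2\sqrt{nD}$ implies $r\le Cqa\sqrt D$, we obtain
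\[
\|S_\ell\|_6\le C\gamma\bigl(r+qa\sqrt D\bigr)\le C_1q\,\gamma a\sqrt D,
\]
where $C_1$ does not depend on $c_0$.

Given $\cO$, the $D$ spike times in $N_\ell$ enter none of $O,\xi',S_\ell,Y_1,\dots,Y_{\ell-1}$, and the law of $N_\ell$ does not depend on $\cO$. So $N_\ell$ is independent of this whole collection. Write $\ent$ for differential entropy and $I$ for mutual information. Since conditioning does not increase entropy,
\[
\ent(Y\mid O)\le\sum_{\ell\le m}\ent(S_\ell+N_\ell),\qquad
\ent(Y\mid O,\xi')\ge\sum_{\ell\le m}\ent(N_\ell).
\]
If $C_1c_0\le1/2$, then Lemma~\ref{l:entropy} below applies to $N_\ell$ and $S_\ell$ after division by $\gamma a\sqrt D$, with $p=C_1q$. Hence
\[
I(\xi';O,Y)=I(\xi';Y\mid O)\le C_2mq^2=C_2c_0^2D,
\]
with $C_2$ independent of $c_0$. We fix $c_0$ so small that $C_1c_0\le1/2$ and $C_2c_0^2\le1/16$.

\emph{On $\mathcal E$ the observer recovers most of $\xi'$.} On $\mathcal E$ we have $|\varphi^{(\ell)}|\le r+r/4$ for $\ell\le m$, and therefore $R^{(\ell)}=P_\ell+Y_\ell$. The observer runs this recursion and inserts the result into \eqref{eq:local}. This defines functions $\hat\xi_\nu\in\{-1,1\}$, $\nu\in\cT$, of $(O,Y)$ that satisfy $\hat\xi_\nu\theta^{(m)}_\nu\le0$ on $\mathcal E$. Since $Z_{m/n,\nu}=-\xi_\nu r/\sqrt{2D}$, each $\nu$ with $\hat\xi_\nu\ne\xi_\nu$ contributes at least $r^2/(2D)$ to $|\theta^{(m)}-Z_{m/n}|^2$. Thus $\mathcal E$ is contained in the event $B$ that at most $D/8$ coordinates of $\xi'$ are guessed wrongly.

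If $\xi'$ were independent of $(O,Y)$, then $B$ would have probability at most $e^{-2D(3/8)^2}\le e^{-D/4}$ by Hoeffding's inequality. The data processing inequality for relative entropy, applied to $1_B$, now gives
\[
\P(\mathcal E)\le\P(B)\le\frac{I(\xi';O,Y)+\log2}{D/4}\le\frac14+\frac{4\log2}{6}<\frac34.\qedhere
\]
\end{proof}

\begin{lemma}\label{l:entropy}
Let $D\ge6$ and $N=D^{-1/2}(V_1+\dots+V_D)$ with independent $V_j$ uniform on $[-1,1]$. If $S$ is independent of $N$ and $\|S\|_6\le p$ for some $p\in(0,1/2]$, then $\ent(N+S)-\ent(N)\le Cp^2$ with an absolute constant $C$.
\end{lemma}

\begin{proof}
The density $f$ of $N$ is twice continuously differentiable. We first check that
\begin{equation}\label{eq:density}
\int_{\{f>0\}}\frac{f'(x)^2}{f(x)}\,dx\le C,\qquad\int(1+x^2)f''(x)^2\,dx\le C
\end{equation}
uniformly in $D$. The first integral is the Fisher information $J(N)$. The density of $V_1+V_2+V_3$ is continuously differentiable and vanishes quadratically at $\pm3$, so its Fisher information $J_3$ is finite. Stam's inequality \cite{stam}, namely $1/J(X+X')\ge1/J(X)+1/J(X')$ for independent $X,X'$, gives $J(N)\le DJ_3/\lfloor D/3\rfloor\le4J_3$.

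The characteristic function of $N$ is $\psi(t)=(\sin u/u)^D$ with $u=t/\sqrt D$. From $(\sin u/u)^2\le(1+u^2/3)^{-1}$, $|(\sin u/u)'|\le|u|/3$ and Bernoulli's inequality we get
\[
|\psi(t)|+|\psi'(t)|\le(1+|t|)\Bigl(1+\frac{t^2}{3D}\Bigr)^{-(D-1)/2}\le(1+|t|)\Bigl(1+\frac{t^2}{18}\Bigr)^{-5/2}.
\]
Thus $t^2\psi(t)$ and its derivative are bounded in $L^2(\R)$, and Plancherel's theorem yields the second bound in \eqref{eq:density}.

Let $w(x):=1/(\pi(1+x^2))$ and $f_0:=(1-p^2)f+p^2w$. Mutual information is at most the mean relative entropy with respect to any reference law, and relative entropy is at most the $\chi^2$-divergence. Hence
\[
\ent(N+S)-\ent(N)=I(S;N+S)\le\E\int\frac{(f(x-S)-f_0(x))^2}{f_0(x)}\,dx.
\]
By Taylor's formula,
\[
f(x-S)-f_0(x)=-Sf'(x)+S^2\int_0^1(1-t)f''(x-tS)\,dt+p^2\bigl(f(x)-w(x)\bigr).
\]
We use $f_0\ge f/2$ for the first term, $f_0\ge p^2w$ for the second, and both bounds for the third. With $1+x^2\le2(1+(x-tS)^2)(1+S^2)$ and \eqref{eq:density}, the expectation is at most
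\[
C\bigl(\E S^2+p^{-2}\,\E(S^4+S^6)+p^4(2+p^{-2})\bigr)\le Cp^2.\qedhere
\]
\end{proof}

\section{Replaying the spike times}\label{sec:upper}

We now construct a local rule that matches Theorem~\ref{thm:lower}. Each edge plays back its own recent noise, amplified and with reversed sign. A suitably weighted sum of the broadcast losses is then almost free of noise, although nobody has learned the spike times of anybody else. This is a distributed form of the error correction in the feedback scheme of Schalkwijk and Kailath \cite{sk}. A related effect is known as noise shaping and has been proposed for neural population codes \cite{mar}. To tell the edges apart we use orthogonal perturbation codes as in \cite{dembo,oripov}, combined with the hashing and median device of \cite{charikar}.

Let $n\ge2d$. Denote by $K$ the smallest odd integer with $2^{-K}\le\rho$, and by $N$ the power of two in $[32d,64d)$. Let $H$ be an $N\times N$ Hadamard matrix, so that its entries are $\pm1$ and $HH^\top=H^\top H=NI$. Set
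\[
s:=\lceil K^{-2}\rho^{-1/2}\rceil,\qquad\tau:=a/\sqrt s,\qquad h:=4NK^2s/n,\qquad\eta:=\rho^{3/4}K^{3/2}.
\]
Since $K\le3\log_2(1/\rho)$, we have
\begin{equation}\label{eq:param}
h\le C\sqrt\rho,\qquad\tau\sqrt d\le A\sqrt\rho,\qquad\tau\sqrt{dK}\le A\eta.
\end{equation}

A \emph{trial} with base point $y$ and offset $u$ consists of two consecutive rounds in which the weights are $y+u$ and $y-u$. If $U,U'$ are the spike times of these rounds, we put
\[
\Delta:=\tfrac12\bigl(L(y+u+U)-L(y-u+U')\bigr),\qquad W:=\tfrac12(U-U').
\]
Every edge $\nu$ knows $\Delta$ and $W_\nu$.

A \emph{chain} with probe $p\in\R^d$ consists of stages $k=0,\dots,K$. Stage $0$ comprises $Ks$ trials with offset $u_0:=p$. Stage $k\ge1$ comprises $s$ later trials with offset $u_k:=-2\overline W_{k-1}$, where $\overline W_k$ and $\overline\Delta_k$ denote averages over stage $k$. The output of the chain is $T:=\sum_{k=0}^K2^{-k}\overline\Delta_k$. For a linear loss we have $\Delta=\langle\nabla L,u+W\rangle$, and the noise cancels because
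\begin{equation}\label{eq:telescope}
\sum_{k=0}^K2^{-k}\bigl(u_k+\overline W_k\bigr)=p+2^{-K}\overline W_K.
\end{equation}

In a \emph{run}, each edge independently draws a uniform sign $\sigma_\nu$ and a uniform index $J_\nu\in\{1,\dots,N\}$. Then $N$ chains are performed, with probes given by $p_{i,\nu}:=\tau\sigma_\nu H_{iJ_\nu}$ and with outputs $T_i$, $i=1,\dots,N$. The output of the run is
\[
\tilde g:=\frac1{N\tau^2}\sum_{i=1}^NT_i\,p_i.
\]
A \emph{measurement} consists of $K$ runs with independent draws. Its output is the coordinatewise median of their outputs.

It remains to fix the schedule and the base points. We define the rule for all $\ell\ge1$, although only $\ell\le n$ matters. Divide the rounds into blocks $b=0,1,\dots$ of $hn$ rounds each, so that block $b$ covers the time interval $[bh,(b+1)h)$. Block $0$ resembles \eqref{eq:stdp}. It consists of $hn/2$ trials with offset zero and base points
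\begin{equation}\label{eq:start}
y_0:=0,\qquad y_{j+1}:=y_j-\frac2n\cdot\frac6{a^2}\Delta_jW_j,
\end{equation}
where $\Delta_j,W_j$ belong to the trial at $y_j$. At its end we set $\hat g_{-1}:=\hat g_0:=-y_{hn/2}/h$.

Each block $b\ge1$ is divided into $NKs$ \emph{steps} of $2K$ trials. All trials of the step that starts at time $t$ have the base point
\begin{equation}\label{eq:base}
y(t):=-h\sum_{k=0}^{b-2}\hat g_k-\bigl(t-(b-1)h\bigr)\hat g_{b-2}.
\end{equation}
For $b\ge1$, the vector $\hat g_b$ is the output of a measurement that takes place in blocks $b$ and $b+1$. Its $j$th run uses the $j$th trial of every step of block $b$ for the stages $0$ of its chains. It uses the $(K+j)$th trial of every step of block $b+1$ for the later stages, chain by chain and in increasing order of $k$. The unused trials of block $1$ have offset zero.

The vector $\hat g_{b-2}$ is available when block $b$ begins. Each edge computes its coordinate of all base points and offsets in the same way from the losses, its own spike times and its own draws. So we have defined a homogeneous local rule.

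The network experiences the loss only through the perturbed weights. We therefore first compare the rule with the gradient flow $\bar Z$, started at $0$, of the mean loss
\[
\bar L(x):=\E L\bigl(x+U^{(1)}\bigr).
\]

\begin{theorem}\label{thm:upper}
Let $n\ge2d$. For every $L\in\cL_0$, the homogeneous local rule above satisfies
\[
\Bigl\|\sup_{t\in[0,1]}\bigl|\theta^{(\lfloor tn\rfloor)}-\bar Z_t\bigr|\Bigr\|_2\le C\,(d/n)^{3/4}\log^{3/2}(n/d).
\]
Moreover, for every $\beta\in[0,1]$ and $L\in\cL_\beta$,
\[
\err(\theta,L)\le C\Bigl((d/n)^{(1+\beta)/2}+(d/n)^{3/4}\log^{3/2}(n/d)\Bigr).
\]
\end{theorem}

For $\beta\ge1/2$ and $d\ge24$, the best local rules thus need $d\varepsilon^{-4/3}$ spikes per connection to reach a small error $\varepsilon$, up to constants and powers of $\log(1/\varepsilon)$. The STDP rule needs order $d\varepsilon^{-2}$. Informally, the exponent comes from a balance. The initial block causes an error $\sqrt{\rho h}$, and finishing the replays within time $h$ requires offsets of size about $\rho/\sqrt h$. Both equal $\rho^{3/4}$ for $h=\sqrt\rho$. The discretization error is also of this order, namely $h^{3/2}$, because the errors of the individual blocks are almost centered, as in randomized solvers for differential equations \cite{daun}.

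We do not suggest that synapses implement this schedule. It needs a common clock, considerable memory, knowledge of $d$ and $n$, and the exact broadcast of the loss that the model provides. Its purpose is to show how much locality permits. Whether the logarithmic factor can be removed remains open.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The gradient of $\bar L$ is bounded by $\lambda$ and $\lambda$-Lipschitz. By \eqref{eq:smooth} and the symmetry of the spike times,
\begin{equation}\label{eq:bias}
|\nabla\bar L-\nabla L|\le\lambda(A\sqrt\rho)^{1+\beta}\qquad\text{for }L\in\cL_\beta.
\end{equation}
Hence the second assertion follows from the first by Gr\"onwall's inequality. We show that the norm in the first assertion is at most $C\eta$.

\emph{The offsets.} Every offset $u$ has independent symmetric coordinates. Each coordinate is $0$, or $\pm\tau$, or a sum of $2s'$ independent centered variables bounded by $a/s'$, where $s'\ge s$. By Hoeffding's lemma it is sub-Gaussian with variance proxy $2\tau^2$. Therefore
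\begin{equation}\label{eq:offset}
\|u_\nu\|_4\le C\tau,\qquad\E\exp\bigl(|u|^2/(8\tau^2)\bigr)\le2^{d/2}.
\end{equation}
At most $n+1$ offsets occur in $\theta^{(0)},\dots,\theta^{(n)}$, and $\log(n+1)\le d+K$. Jensen's inequality and \eqref{eq:param} give
\[
\E\max|u|^2\le8\tau^2\bigl(d+\log(n+1)\bigr)\le C\tau^2dK\le C\eta^2.
\]
A step lasts for a time $4K/n\le C\eta$. So it suffices to compare the base points with $\bar Z$. Let $E_0:=\max_{j\le hn/2}|y_j-\bar Z_{2j/n}|$. For $b\ge1$ let $E_b$ be the maximum of $E_0$ and of $|y(t)-\bar Z_t|$ over all steps in blocks $1,\dots,b$. These variables are bounded, and we have to show that $\varepsilon_b:=\|E_b\|_2\le C\eta$ for $b\le1/h$.

\emph{The initial block.} We apply Lemma~\ref{l:trial} below with $v=0$ and $\beta=0$. Together with \eqref{eq:bias} it shows that \eqref{eq:start} is an Euler scheme for $\bar Z$, perturbed in each trial by a drift of size at most $C\sqrt\rho/n$ and by a martingale difference of $L^2$-norm at most $C\sqrt d/n$. The inequalities of Doob and Gr\"onwall yield
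\[
\varepsilon_0\le C\bigl(\sqrt{\rho h}+h\sqrt\rho+1/n\bigr)\le C\eta.
\]

\emph{The later blocks.} Let $\mathcal G_k$ be generated by the spike times of block $0$ and by the draws and spike times that are used in measurements $1,\dots,k$. By \eqref{eq:base} and induction, $\hat g_k$ is $\mathcal G_k$-measurable, and the base points of blocks $k$ and $k+1$ are $\mathcal G_{k-1}$-measurable. The draws and spike times of measurement $k$ are independent of $\mathcal G_{k-1}$. We may therefore apply Lemma~\ref{l:measure} below conditionally on $\mathcal G_{k-1}$. The base points in question have diameter at most $2\lambda h+2E_{k+1}$. If $\gamma_k$ denotes the average of $\nabla\bar L(y(t))$ over the steps of block $k$, we obtain for $k\ge1$ that $\hat g_k=\gamma_k+\mu_k+\delta_k$, where $(\mu_k)$ is a martingale difference sequence for $(\mathcal G_k)$ and
\begin{equation}\label{eq:decomp}
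\|\mu_k\|_2^2\le C(\rho+\varepsilon_{k+1}^2),\qquad\|\delta_k\|_2\le C\eta.
\end{equation}

Let $z_k:=(\bar Z_{kh}-\bar Z_{(k+1)h})/h$, which is the time average of $\nabla\bar L(\bar Z_t)$ over block $k$, and let $z_{-1}:=z_0$. Then
\begin{equation}\label{eq:average}
|\gamma_k-z_k|\le\lambda E_k+CK/n,\qquad k\ge1.
\end{equation}
The map $t\mapsto\nabla\bar L(\bar Z_t)$ is $\lambda^2$-Lipschitz. If we replace every $\hat g_k$ in \eqref{eq:base} by $z_k$, the result therefore differs from $\bar Z_t$ by at most $Ch^2$. With $V_j:=h\sum_{k=0}^j(\hat g_k-z_k)$ and $t-(b-1)h\le2h$, it follows that
\[
E_b\le E_0+5\max_{0\le j\le\max\{b-2,0\}}|V_j|+Ch^2.
\]
Note that $|V_0|\le E_0$. We treat the sum of the $\mu_k$ by Doob's inequality and the other sums by the Cauchy--Schwarz inequality. For $1\le b\le1/h$, the bounds \eqref{eq:decomp} and \eqref{eq:average} give
\[
\varepsilon_b^2\le C\eta^2+Ch\sum_{k=1}^{b-2}\varepsilon_k^2+Ch^2\sum_{k=1}^{b-2}\bigl(\rho+\varepsilon_{k+1}^2\bigr)\le C\eta^2+Ch\sum_{k<b}\varepsilon_k^2,
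\]
because $h\rho\le C\rho^{3/2}\le C\eta^2$. The discrete Gr\"onwall inequality shows that $\varepsilon_b\le C\eta$.
\end{proof}

\begin{lemma}\label{l:measure}
Let $L\in\cL_0$. Consider a measurement whose base points are deterministic and lie in a set of diameter $\Lambda$. Suppose that the average of $\nabla\bar L$ over the base points of all stage-$0$ trials of a run is the same vector $\gamma$ for each run. Then the output is $\gamma+\mu+\delta$, where
\[
\E\mu=0,\qquad\|\mu\|_2\le C(\sqrt\rho+\Lambda),\qquad\|\delta\|_2\le C\eta.
\]
\end{lemma}

\begin{proof}
\emph{One chain.} We claim that
\begin{equation}\label{eq:chain}
\|T-\langle\gamma,p\rangle\|_2\le C\tau(\sqrt\rho+\Lambda)
\end{equation}
if the probe $p$ is independent of the spike times and has independent symmetric coordinates bounded by $\tau$. Put $\phi(x):=L(x)-\langle\gamma,x\rangle$. For a trial with base point $y$ and offset $u$ we have
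\[
e:=\Delta-\langle\gamma,u+W\rangle=\tfrac12\bigl(\phi(y+u+U)-\phi(y-u+U')\bigr).
\]
The conditional mean
\[
\E(e\mid u)=\tfrac12\bigl(\bar L(y+u)-\bar L(y-u)\bigr)-\langle\gamma,u\rangle
\]
is an odd function of $u$, so it has expectation zero. Its gradient is $\lambda$-Lipschitz and has norm $|\nabla\bar L(y)-\gamma|\le\lambda\Lambda$ at $u=0$. Lemma~\ref{l:variance} below, \eqref{eq:offset} and \eqref{eq:param} give
\[
\|\E(e\mid u)\|_2\le C\tau(\Lambda+\tau\sqrt d)\le C\tau(\sqrt\rho+\Lambda).
\]
By \eqref{eq:bias} we have $|\nabla\phi(y\pm u)|\le\lambda(|u|+A\sqrt\rho+\Lambda)$. The same lemma, now applied to $U$ and $U'$, gives $\Var(e\mid u)\le Ca^2(|u|+\sqrt\rho+\Lambda)^2$. A stage has at least $s$ trials, which are independent given their common offset, and $\|u\|_2\le C\sqrt\rho$. As $a^2/s=\tau^2$, the average $\bar e_k$ over stage $k$ satisfies $\|\bar e_k\|_2\le C\tau(\sqrt\rho+\Lambda)$. By \eqref{eq:telescope},
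\[
T-\langle\gamma,p\rangle=2^{-K}\langle\gamma,\overline W_K\rangle+\sum_{k=0}^K2^{-k}\bar e_k.
\]
The first term has $L^2$-norm at most $\rho\lambda\tau$, which proves \eqref{eq:chain}.

\emph{One run.} Fix $\nu$. Let $T_i^\nu$ be the output that chain $i$ would have, with the same spike times, if $p_{i,\nu}$ were replaced by zero. This affects only stage $0$, since the later offsets depend on spike times alone. Let $\Gamma_i$ be the average of $\nabla L$ over the $2Ks$ points $y+p_i+U$ and $y-p_i+U'$ at which $L$ is evaluated in stage $0$ of chain $i$. Taylor's formula gives $|T_i-T_i^\nu-p_{i,\nu}\Gamma_{i,\nu}|\le\lambda\tau^2/2$. Since $p_{i,\nu}^2=\tau^2$, we conclude that
\[
|\tilde g_\nu-X_\nu-\Gamma_\nu|\le\frac{\lambda\tau}2,\quad\text{where}\quad
X_\nu:=\frac{\sigma_\nu}{N\tau}\sum_{i=1}^NH_{iJ_\nu}T_i^\nu,\qquad\Gamma:=\frac1N\sum_{i=1}^N\Gamma_i.
\]
Deleting the probes from the arguments of $\nabla L$ changes $\Gamma$ by at most $\lambda\tau\sqrt d$. What remains has mean $\gamma$ and is an average of at least $s$ independent vectors, each of total variance at most $\lambda^2a^2d$. Hence
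\begin{equation}\label{eq:run}
\tilde g=\gamma+X+B\qquad\text{with}\qquad\|B\|_2\le3\lambda\tau\sqrt d.
\end{equation}

The vector $(T_i^\nu)_{i\le N}$ is independent of $(\sigma_\nu,J_\nu)$, so $X_\nu$ has a symmetric law. Put $\zeta_i:=T_i^\nu-\sum_{\nu'\ne\nu}\gamma_{\nu'}p_{i,\nu'}$. As the columns of $H$ are orthogonal, $X_\nu=X'_\nu+X''_\nu$ with
\[
X'_\nu:=\sigma_\nu\sum_{\nu'\ne\nu}\sigma_{\nu'}\gamma_{\nu'}1_{\{J_{\nu'}=J_\nu\}},\qquad
X''_\nu:=\frac{\sigma_\nu}{N\tau}\sum_{i=1}^NH_{iJ_\nu}\zeta_i.
\]
We have $\P(X'_\nu\ne0)\le d/N\le1/32$ and $\E(X'_\nu)^2\le\lambda^2/N$. The vector $(\zeta_i)$ is independent of $J_\nu$, and the rows of $H$ are orthogonal. By \eqref{eq:chain} this yields
\[
\E(X''_\nu)^2=\frac1{N^2\tau^2}\sum_{i=1}^N\E\zeta_i^2\le\frac{C(\sqrt\rho+\Lambda)^2}{N}=:w^2.
\]

\emph{The median.} The $K$ runs are independent. Mark their variables by a superscript $j$, and let $\mu_\nu$ be the median of $X^1_\nu,\dots,X^K_\nu$. It is symmetric, so $\E\mu=0$. By \eqref{eq:run}, coordinate $\nu$ of the output differs from $\gamma_\nu+\mu_\nu$ by at most $\max_j|B^j_\nu|$. Hence $\|\delta\|_2\le3\lambda\tau\sqrt{dK}\le C\eta$.

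For $t\ge6w$, Chebyshev's inequality gives $\P(|X^j_\nu|>t)\le1/32+1/36\le1/16$. If $|\mu_\nu|>t$, there is a set of $(K+1)/2$ runs with $|X^j_\nu|>t$. For a given set, this has probability at most $16^{-(K-1)/2}$ times the average of $\P(|X^j_\nu|>t)$ over the set. Summing over the at most $2^K$ sets, we find
\[
\P(|\mu_\nu|>t)\le4\cdot2^{-K}\,\frac1K\sum_{j=1}^K\P(|X^j_\nu|>t),\qquad t\ge6w.
\]
Integration against $2t\,dt$ gives
\[
\E\mu_\nu^2\le36w^2+4\rho\max_j\E(X^j_\nu)^2\le C(w^2+\rho/N).
\]
It remains to sum over $\nu$ and to use $d\le N$.
\end{proof}

\begin{lemma}\label{l:variance}
Let $\phi:\R^d\to\R$ have a $\lambda$-Lipschitz gradient, and let $X$ have independent coordinates with $\|X_\nu\|_4\le v$. Then
\[
\sqrt{\Var\phi(X)}\le v|\nabla\phi(0)|+3\lambda\sqrt d\,v^2.
\]
\end{lemma}

\begin{proof}
The linear part of $\phi$ accounts for the first term, so assume $\nabla\phi(0)=0$. Let $X^\nu$ be $X$ with coordinate $\nu$ set to zero. Then $|\phi(X)-\phi(X^\nu)|\le|X_\nu|\,|\partial_\nu\phi(X^\nu)|+\lambda X_\nu^2/2$, and $X_\nu$ is independent of $X^\nu$. The Efron--Stein inequality \cite[Section 3.1]{blm} gives
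\[
\Var\phi(X)\le\sum_\nu\E\bigl(\phi(X)-\phi(X^\nu)\bigr)^2\le2v^2\sum_\nu\E\bigl(\partial_\nu\phi(X^\nu)\bigr)^2+\tfrac12\lambda^2dv^4.
\]
The last sum is at most $2\E|\nabla\phi(X)|^2+2\lambda^2\E|X|^2\le4\lambda^2dv^2$.
\end{proof}

\begin{lemma}\label{l:trial}
Let $L\in\cL_\beta$ and $y,v\in\R^d$. For a trial with base point $y$ and offset zero, put $G:=v+6a^{-2}(\Delta-\langle v,W\rangle)W$. Then
\[
|\E G-\nabla L(y)|\le C\rho^{(1+\beta)/2},\qquad\|G-\E G\|_2\le C\sqrt d\,\bigl(|v-\nabla L(y)|+\sqrt\rho\bigr).
\]
\end{lemma}

\begin{proof}
We use the Poincar\'e inequality $\Var\phi(U)\le a^2\E|\nabla\phi(U)|^2$ on the cube $[-a,a]^d$. Since $\E WW^\top=a^2I/6$ and $U$ is symmetric,
\[
\E G=3a^{-2}\E\bigl(L(y+U)U\bigr)=\nabla L(y)+3a^{-2}\E\bigl(\phi(U)U\bigr),
\]
where $\phi(u):=\frac12(L(y+u)-L(y-u))-\langle\nabla L(y),u\rangle$. By \eqref{eq:smooth} we have $|\nabla\phi|\le\lambda(A\sqrt\rho)^{1+\beta}$ on the cube. For a unit vector $x$ we have $|\E(\phi(U)\langle x,U\rangle)|\le a\sqrt{\Var\phi(U)}$, and the first bound follows. The second follows from $\|G-\E G\|_2\le\|G-v\|_2$, $|W|\le a\sqrt d$ and
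\[
\E\bigl(\Delta-\langle v,W\rangle\bigr)^2=\tfrac12\Var\bigl(L(y+U)-\langle v,U\rangle\bigr)\le a^2\bigl(|v-\nabla L(y)|+\lambda A\sqrt\rho\bigr)^2.\qedhere
\]
\end{proof}

\section{Updates without locality}\label{sec:nonlocal}

Two questions remain. One is whether the term $(d/n)^{(1+\beta)/2}$ in Theorem~\ref{thm:upper} is needed. The other is whether the barrier in Theorem~\ref{thm:lower} is really caused by locality. The optimal rate for unrestricted rules answers both.

\begin{theorem}\label{thm:nonlocal}
Let $n\ge d$ and $\beta\in[0,1]$. With the infimum taken over all rules, local or not,
\[
c\,n^{-2/d}\,(d/n)^{(1+\beta)/2}\le\inf_\theta\sup_{L\in\cL_\beta}\err(\theta,L)\le C\,(d/n)^{(1+\beta)/2}.
\]
\end{theorem}

For $n\le e^d$ the factor $n^{-2/d}$ is at least $e^{-2}$. Together with Theorems~\ref{thm:lower} and~\ref{thm:upper} this gives the two rates stated in the introduction. In this range the STDP rule is rate optimal on the class $\cL_0$ of \cite{ck}, even among non-local rules. On $\cL_1$, by contrast, the exponent is $1/2$ for STDP, $3/4$ for the best local rule, and $1$ for the best rule. All of these statements concern the uniform error of \cite{ck} for a single training sample. We make no claim about rules that are judged only by their final weights.

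\begin{proof}[Proof of Theorem \ref{thm:nonlocal}]
\emph{Lower bound.} We hide the loss in a ball that the perturbed weights are unlikely to hit. Let $r:=\frac13a\sqrt d\,(2n)^{-1/d}\le A$. Fix a smooth function $\chi$ that equals $1$ on $[0,1/4]$ and $0$ on $[1,\infty)$, and put $\psi(x):=x_1\chi(|x|^2)$. The first three derivatives of $\psi$ are bounded in operator norm, uniformly in $d$. Define
\[
L_\pm(x):=\pm c_0r^{2+\beta}\psi(x/r).
\]
The gradient and Hessian of $L_\pm$ are bounded by $Cc_0$. The left-hand side of \eqref{eq:smooth} is at most
\[
Cc_0\min\{r^\beta|u|,\,r^{\beta-1}|u|^2\}\le Cc_0|u|^{1+\beta}.
\]
For a sufficiently small constant $c_0$ we thus have $L_\pm\in\cL_\beta$ and $c_0r^\beta\le1/2$. Both losses are linear on the ball of radius $r/2$, so their flows end at $Z_1^\pm=\mp c_0r^{1+\beta}(1,0,\dots,0)$.

Run the rule on the zero loss. The unit ball has volume at most $(2\pi e/d)^{d/2}$. Given the past, the probability of $|\theta^{(\ell-1)}+U^{(\ell)}|\le r$ is therefore at most
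\[
\Bigl(\frac{2\pi e}{d}\Bigr)^{d/2}\Bigl(\frac r{2a}\Bigr)^d\le\frac1{2n}.
\]
With probability at least $1/2$ this happens in none of the $n$ rounds. On that event the rule produces the same weights for $L_+$ and $L_-$ as for the zero loss. Hence $\err(\theta,L_+)^2+\err(\theta,L_-)^2\ge c_0^2r^{2+2\beta}$, which proves the lower bound.

\emph{Upper bound.} We use a running gradient estimate as a control variate, as in the SEGA method \cite{sega}. Perform trials with offset zero at the base points $y_0:=0$, $y_{j+1}:=y_j-\frac2nG_j$, and group them into epochs $k=0,1,\dots$ of $M$ trials. In epoch $k$, let $G_j$ be the estimator of Lemma~\ref{l:trial} with $v=v_k$. Here $v_0:=0$, and $v_{k+1}$ is the average of the $G_j$ over epoch $k$. This rule uses the non-local quantity $\langle v_k,W\rangle$.

Put $x_k:=\sqrt\rho+\max_j\|v_k-\nabla L(y_j)\|_2<\infty$, with the maximum taken over epoch $k$. By Lemma~\ref{l:trial} we have $G_j=\nabla L(y_j)+b_j+D_j$, where $|b_j|\le C\rho^{(1+\beta)/2}$ and the $D_j$ are martingale differences with $\|D_j\|_2\le C\sqrt d\,x_k$ in epoch $k$. For $i$ in epoch $k$ and $j$ in epoch $k+1$ it follows that
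\[
\|y_i-y_j\|_2\le C\frac Mn+C\frac{\sqrt{Md}}{n}(x_k+x_{k+1}).
\]
Moreover, $v_{k+1}$ differs from the average of $\nabla L(y_i)$ over epoch $k$ by at most $C\sqrt\rho+C\sqrt{d/M}\,x_k$ in $L^2$. For $M\le n$ we conclude that
\[
x_{k+1}\le C\bigl(\sqrt\rho+M/n\bigr)+C_1\sqrt{d/M}\,(x_k+x_{k+1}),
\]
with constants that do not depend on $M$. Choose $M:=\lceil9C_1^2\rceil d$. If this exceeds $n$, then $\rho\ge c$ and the constant rule $\theta\equiv0$ already satisfies the claim. Otherwise $x_{k+1}\le x_k/2+C\sqrt\rho$, and so $x_k\le C(2^{-k}+\sqrt\rho)$. There are at most $C/\rho$ epochs, and Doob's inequality yields
\[
\E\max_{j\le n/2}\Bigl|\frac2n\sum_{i<j}D_i\Bigr|^2\le C\frac{Md}{n^2}\sum_{k\le C/\rho}(4^{-k}+\rho)\le C\rho^2.
\]
Thus $(y_j)$ is an Euler scheme for \eqref{eq:flow} with step size $2/n$, whose maximal accumulated perturbation has $L^2$-norm at most $C(\rho+\rho^{(1+\beta)/2})$. Gr\"onwall's inequality gives $\err(\theta,L)\le C\rho^{(1+\beta)/2}$.
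\end{proof}

\end{document}
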